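\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb}
\usepackage[in]{fullpage}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\eq}[1]{Eq.~\ref{eq:#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ball}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Smoothness and Query Convergence in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a convex cost of $d$ variables is minimised from noisy evaluations,
the regret after $T$ queries is known to be at least of order
$d^{4/3}\sqrt T$ in the worst case.  We determine how much smoothness
makes the problem as easy as it is for a quadratic.  On a ball with an
interior optimum, a simple algorithm has regret $d^{5/4}\sqrt T$, up to
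logarithms, on analytic, Gevrey and bounded-degree polynomial convex
costs.  It needs no strong convexity, and the cost may change from query
to query.  The bound is tight.  More generally, at horizons $T=d^q$ with
$q\geq 7/2$, a class defined by bounds on derivatives has minimax regret
$d^{5/4+o(1)}\sqrt T$ whenever infinitely many derivatives are bounded.
If only finitely many are bounded, the regret is
$\Omega(d^{4/3}\sqrt T)$ for all large $q$.
\end{abstract}

\section{Introduction}

A clinic adjusting a combination of drugs, or a plant adjusting its set
points, pays for every setting it tries.  What matters in such problems
is how fast the \emph{queries} approach the optimum, rather than how fast
an estimate does.  \citet{P05} analysed this for a quadratic in one
variable, found a total regret of order $\sqrt T$ whatever the curvature,
and attained that rate by adding noise to the current estimate.  He also
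asserted that the conclusions do not depend on the cost being exactly
quadratic.

As far as $T$ is concerned the assertion is correct, up to logarithms,
for all Lipschitz convex costs \citep{A13}.  When there are many
variables, the question is whether the quadratic model also predicts the
dependence on their number $d$.  Quadratics force regret $d\sqrt T$
\citep{S13}.  This is attained for smooth strongly convex costs, but with
a factor that grows with the condition number \citep{HL14,I20}.  For
general convex costs, Newton methods with Gaussian queries give
$d^{3/2}\sqrt T$ up to logarithms \citep{LG23,F24}, even when the cost
varies in time \citep{B26}.  For a fixed cost, \citet{ND26} report recent
upper bounds with exponents $17/12$ and about $1.408$.  In the other
direction, \citet{RH26} proved a lower bound of $d^{4/3}\sqrt T$ using
costs with a sharp crease.

It is natural to hope that smoothness helps.  A Lipschitz gradient gives
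regret $(dT)^{2/3}$ \citep{ST11}.  Higher derivatives improve the
convergence of \emph{estimates} \citep{PT90,BP16,APT20}, but they do so
by allowing the queries to stay far from the optimum, which is exactly
what regret penalises.  Nor can we simply fit a quadratic.  Without
strong convexity a smooth cost, for instance a sum of fourth powers of
unknown linear forms, need not resemble a quadratic at any scale.

For illustration, consider a surveyor with a poor altimeter looking for
the lowest point of a valley in fog.  The floor slopes gently, the walls
are steep, and the direction of the valley is unknown.  Short steps
measure the slope of the floor, but each strays a little way up a wall.
Long excursions are expensive, but they reveal which way the valley runs
and so make later steps cheaper.  If the valley is rounded, a short step
costs far less than its share of a long one.  If it is creased, it does
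not.  We ask how smooth the cost must be for every valley to behave like
a rounded one.

The answer is Theorem~\ref{thm:main}.  Analytic costs have the same
minimax regret as quadratics, $d^{5/4}\sqrt T$ up to logarithms.  Bounds
on infinitely many derivatives, however fast they grow, give the same
exponent at polynomial horizons.  Bounds on finitely many do not.

\section{Proof Sketch}

For the lower bound we use the hidden valley of \citet{RH26}, with its
floor rounded to an adjustable width $h$.  Let the walls have slope
$\delta$ and let the floor descend by $\epsilon$.  Finding the direction
of the valley costs regret $d^3/\delta$.  Finding the low point without
knowing that direction costs $d^2\delta/(h\epsilon^2)$, and finding
neither costs $T\epsilon$.  Balancing the three gives
$h^{-1/4}d^{5/4}\sqrt T$.  As $T$ grows the hardest valley becomes
shallower, so any finite list of derivative bounds eventually permits a
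narrow floor.

The algorithm keeps a mean and a covariance, and injects Gaussian noise
at two amplitudes.  Most queries use the small amplitude and measure a
gradient.  A fraction of about $d^{-1/2}$ use the large one and also
measure a Hessian.  The analysis needs one property of the cost:
curvature present at a point must persist for some distance.  It follows
that the large queries see any curvature for which the small queries are
paying.  It also follows that a damped version of the measured curvature
can be extrapolated across the whole domain without ruling out the
optimum.  Smooth convex functions have this property because their second
derivative along a line is nonnegative and locally close to a polynomial,
and so cannot form a narrow spike.

\section{Detailed Derivation}

Queries lie in the Euclidean ball $\ball=\{x\in\mathbb R^d:|x|\leq2\}$.
A \emph{cost} is a twice continuously differentiable convex function
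$f:\ball\to[-1,1]$ with a minimiser $x^*$ satisfying $|x^*|\leq1$.  A
procedure chooses $x_t$ from the past, possibly at random, and observes
$y_t=f(x_t)+\nu_t$, where the $\nu_t$ are independent standard Gaussians.
It need not be unbiased.  Its regret is
\[
 R_T=\sum_{t=1}^T\bigl(f(x_t)-f(x^*)\bigr),\qquad T\geq2 .
\]
Given a sequence $M=(M_1,M_2,\ldots)$ with $1\leq M_j\leq\infty$, let
$\mathcal F(M)$ consist of the infinitely differentiable costs whose
directional derivatives obey $|\partial_v^jf|\leq M_j$ on $\ball$ for all
$j$ and all unit vectors $v$.  Let $R^*_T(M)$ be the infimum over
procedures of $\sup_{f\in\mathcal F(M)}E[R_T]$.  The letters $c$ and $C$
denote positive constants, absolute unless subscripted.  We write $|\cdot|$
for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm.

\begin{theorem}[Rounded Valleys]\label{thm:lower}
Let $d\geq8$, $0<h\leq1$, $0<\delta\leq1/4$ and
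$0<\epsilon\leq\delta h/12$.  For every procedure there is a cost with
\begin{equation}\label{eq:derivs}
 |\partial_v^jf|\leq j!\,\delta h\,(16/h)^j\qquad(j\geq1,\ |v|=1)
\end{equation}
on which
\begin{equation}\label{eq:lower}
 E[R_T]\geq c\min\Bigl\{T\epsilon,\ \frac{d^3}{\delta},\
 \frac{d^2\delta}{h\epsilon^2}\Bigr\}.
\end{equation}
When $h=1$ the cost can be taken to be quadratic.
\end{theorem}

\textbf{Proof:} The hidden linear map and the use of posterior Fisher
information come from \citet{RH26}.  The integrations by parts are those
behind the van Trees inequality \citep{GL95}.  We add the rounded floor,
and a single determinant that accounts for everything learned.

\emph{The costs.}  Put $m=\lfloor d/2\rfloor\geq4$ and write $x=(z,w)$
with $z,w\in\mathbb R^m$, ignoring a coordinate if $d$ is odd.  For an
$m\times m$ matrix $W$ with $\|W\|\leq1$ and a vector $u$ with
$|u|\leq1/2$, let
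\[
 r=w-Wz,\qquad g=\delta h+\epsilon\bigl(|z|^2-2\ip uz\bigr),\qquad
 f=\sqrt{\delta^2|r|^2+g^2}.
\]
On $\ball$ we have $|r|\leq3$ and $\delta h/2\leq g\leq3\delta h/2$, so
$0<f\leq1$.  The function $f$ is convex, being the Euclidean norm of a
pair of nonnegative convex functions.  It is minimised at $x^*=(u,Wu)$.

To check \eq{derivs}, move from $x$ to $x+\lambda v$ with $\lambda$
complex and $|\lambda|\leq h/16$.  The vector $(\delta r,g)$ moves by at
most $2\delta|\lambda|\leq\delta h/8\leq f(x)/4$.  The polynomial $f^2$
therefore changes by at most
$\frac94f(x)\,\delta h/8\leq\frac9{16}f(x)^2$.  Its principal square root
is holomorphic on this disc and stays within $\delta h$ of $f(x)$.
Cauchy's estimate gives \eq{derivs}.

Let $\psi=\sqrt{h^2+|r|^2}\leq4$ and $\omega=h^2/\psi^2$.  We have
$\nabla_Wf=-\delta^2rz^\top/f$, $\nabla_uf=-2\epsilon gz/f$ and
$f-g=\delta^2|r|^2/(f+g)$.  Hence
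\begin{gather}
 (\nabla_Wf)^\top\nabla_Wf\preceq\delta^2zz^\top,\qquad
 \nabla_uf\,(\nabla_uf)^\top\preceq40\,\epsilon^2\omega\,zz^\top,
 \label{eq:info}\\
 f(x)-f(x^*)\geq\frac{\delta|r|^2}{9\psi}+\epsilon|z-u|^2 .
 \label{eq:gap}
\end{gather}
When $h=1$ we have $\omega\geq1/10$, and the quadratic cost
$\delta|r|^2/9+g$ also satisfies Eqs.~\ref{eq:derivs}, \ref{eq:info} and
\ref{eq:gap}.  The rest of the proof applies to either family.

\emph{The prior.}  Take $W$ and $u$ independent.  Give $u$ independent
coordinates with density proportional to $\cos^2(\pi\sqrt m\,u_i)$ on
$|u_i|\leq1/(2\sqrt m)$.  Its Fisher information has trace $4\pi^2m^2$.
Let $\varphi$ be the density of a matrix with independent $N(0,1/(64m))$
entries.  Give $W$ the density proportional to $\kappa^2\varphi$, where
$\kappa(W)=\min\{1,2-2\|W\|\}_+$.  Under $\varphi$ we have
$E\|W\|\leq1/4$, so $\int\kappa^2\varphi\geq1/2$.  Since $\kappa$ is
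$2$-Lipschitz, the Fisher information of $W$ has trace at most
$2\int(8|\nabla\kappa|^2+2|\nabla\log\varphi|^2)\varphi\leq Cm^3$.
All posterior densities are Lipschitz with compact support, so
integration by parts produces no boundary terms.  Let $R$ be the expected
regret under this prior.

\emph{The determinant.}  Let $E_t$ denote expectation given the first $t$
measurements and the procedure's random seed.  Let $S_t$ and $U_t$ be the
gradients in $W$ and $u$ of the log posterior density, evaluated at the
true parameters.  Define the $m\times m$ matrix
\[
 J_t=I+m^{-2}E_t[S_t^\top S_t]+m^{-1}E_t[U_tU_t^\top].
\]
Then $\tr J_0\leq Cm$, so $\log\det J_0\leq Cm$.

Fix $t$ and evaluate $z,r,\omega$ at $x_t$.  Put
\[
 \sigma^2=z^\top J_{t-1}^{-1}z,\qquad\bar\omega=E_{t-1}\omega,\qquad
 \Delta_t=E_{t-1}[f(x_t)-f(x^*)].
\]
The increments of $S_t$ and $U_t$ are $\nu_t\nabla_Wf(x_t)$ and
$\nu_t\nabla_uf(x_t)$, and $\nu_t$ is independent of the parameters and
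the past.  \eq{info} thus gives
$E_{t-1}J_t\preceq J_{t-1}+(\delta^2/m^2+40\epsilon^2\bar\omega/m)zz^\top$.
By concavity of $\log\det$,
\begin{equation}\label{eq:det}
 E_{t-1}\log\det J_t\leq\log\det J_{t-1}
 +\frac{\delta^2\sigma^2}{m^2}+\frac{40\,\epsilon^2\bar\omega\sigma^2}{m}.
\end{equation}

Both of the last terms must be paid for in regret.  Let $V$ be a smooth
vector field on $\mathbb R^m$ and let $b=J_{t-1}^{-1}z$.  Integration by
parts in $W$ gives
$E_{t-1}\ip{V(r)}{S_{t-1}b}=\sigma^2E_{t-1}\dv V(r)$.
Also $E_{t-1}|S_{t-1}b|^2\leq m^2\sigma^2$.  By Cauchy--Schwarz,
\[
 \sigma^2\bigl(E_{t-1}\dv V(r)\bigr)^2\leq m^2E_{t-1}|V(r)|^2 .
\]
Taking $V=r$ and using \eq{gap} gives
$\sigma^2\leq E_{t-1}|r|^2\leq36\Delta_t/\delta$.
Next take $V=\omega r$.  Here $\dv V\geq(m-2)\omega\geq m\omega/2$, and
$|V|^2=h^2\omega(1-\omega)$ has conditional mean at most
$h^2\bar\omega(1-\bar\omega)$.  Therefore
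\[
 \bar\omega\sigma^2\leq4h^2(1-\bar\omega)
 \leq4h\,E_{t-1}\bigl[|r|^2/\psi\bigr]\leq36h\Delta_t/\delta .
\]
Substituting these into \eq{det} and summing gives, for all $t\leq T$,
\begin{equation}\label{eq:budget}
 \frac1mE\log\det J_t\leq C+C\beta R,\qquad
 \beta=\frac{\delta}{m^3}+\frac{h\epsilon^2}{\delta m^2}.
\end{equation}

Finally, integration by parts in $u$ gives
$E_{t-1}\ip{z-u}{J_{t-1}^{-1}U_{t-1}}=\tr J_{t-1}^{-1}$, while
$E_{t-1}|J_{t-1}^{-1}U_{t-1}|^2\leq m\tr J_{t-1}^{-1}$.  So
\[
 E_{t-1}|z-u|^2\geq\frac1m\tr J_{t-1}^{-1}\geq(\det J_{t-1})^{-1/m}.
\]
By Jensen's inequality and Eqs.~\ref{eq:gap} and \ref{eq:budget},
$R\geq cT\epsilon\,e^{-C\beta R}$.  Either $R\geq1/\beta$ or
$R\geq cT\epsilon$, which proves \eq{lower}. \hfill$\square$

\begin{corollary}[Bound on Total Regret]\label{cor:lower}
Let $d\geq8$ and $\tau=T/d^{7/2}\geq1$.
\begin{enumerate}
\item[(a)] For every $M$, $R^*_T(M)\geq c\,d^{5/4}\sqrt T$, and quadratic
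 costs suffice to force this.
\item[(b)] If $M_j\geq j!A^j$ for all $j$, where $1\leq A\leq d^{1/3}$,
 then $R^*_T(M)\geq c\,A^{1/4}d^{5/4}\sqrt T$.
\item[(c)] If $M_j=\infty$ for all $j>s$, where $s\geq2$, then
 $R^*_T(M)\geq c_s\,d^{5/4}\sqrt T\,\min\{\tau^{1/(8s-10)},d^{1/12}\}$.
\end{enumerate}
\end{corollary}

\textbf{Proof:} For $d^{-1/3}\leq h\leq1$ and a small constant $c_1$, put
\[
 \epsilon=c_1h^{-1/4}d^{5/4}T^{-1/2},\qquad
 \delta=12\epsilon\sqrt{dh}=12c_1h^{1/4}\tau^{-1/2}.
\]
Theorem~\ref{thm:lower} applies, and each term in the minimum is at least
$c_1h^{-1/4}d^{5/4}\sqrt T$.  For (a) take $h=1$ and the quadratic cost.
For (b) take $h=16/A$, or use (a) if $A<16$.  For (c) take
$h=\max\{\tau^{-2/(4s-5)},d^{-1/3}\}$.  Then $\delta\leq12c_1h^{s-1}$, so
for $c_1$ depending only on $s$ the bounds in \eq{derivs} are at most $1$
for $j\leq s$. \hfill$\square$

\medskip
We turn to the upper bound.  Write
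$D(y,x)=f(y)-f(x)-\ip{\nabla f(x)}{y-x}$ for the height of $f$ above its
tangent at $x$.  For $\Lambda,k\geq1$ and $\zeta\geq0$, call a cost
\emph{$(\Lambda,k,\zeta)$-regular} if for all $x,y\in\ball$
\begin{equation}\label{eq:regular}
 (y-x)^\top\nabla^2f(x)\,(y-x)\leq
 \Lambda\bigl(1+k|y-x|\bigr)D(y,x)+\zeta|y-x|^2 .
\end{equation}
Roughly, curvature exceeding $\zeta$ persists over a distance $1/k$.
Inequalities of this type are used to analyse Newton's method with exact
derivatives \citep{B10,KSJ18}.  They place no lower bound on the Hessian.

\begin{lemma}[Persistence of Curvature]\label{lem:regular}
Let $s\geq3$, and let $f$ be an $s$ times continuously differentiable
cost with $|\partial_v^sf|\leq M_s$ for all unit $v$.  For every $k\geq1$,
$f$ is $(\Lambda,k,\zeta)$-regular with
\[
 \Lambda=32s^2,\qquad\zeta=\frac{16s^2M_s}{(s-2)!}\,k^{2-s}.
\]
\end{lemma}

\textbf{Proof:} Write $y=x+\ell v$ with $|v|=1$ and $\ell>0$.  Put
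$\phi(t)=\partial_v^2f(x+tv)\geq0$ and $l=\min\{\ell/2,1/k\}$.  Then
\[
 D(y,x)=\int_0^\ell(\ell-t)\phi(t)\,dt\geq\frac\ell2\int_0^l\phi .
\]
On $[0,l]$ the Taylor polynomial of $\phi$ at $0$ of degree $s-3$ has
error at most $e_0=M_sk^{2-s}/(s-2)!$.  Adding $e_0$ to it gives a
polynomial $Q$ with $0\leq\phi\leq Q\leq\phi+2e_0$.  Markov's inequality
for polynomials gives $|Q'|\leq(2s^2/l)\max Q$ on $[0,l]$.  So $Q$ is at
least half its maximum on an interval of length $l/(4s^2)$, and
\[
 \phi(0)\leq\max Q\leq\frac{8s^2}{l}\int_0^lQ
 \leq\frac{16s^2}{\ell\,l}D(y,x)+16s^2e_0 .
\]
Multiply by $\ell^2$ and use $\ell/l\leq2(1+k\ell)$. \hfill$\square$

\medskip
The state of the algorithm is a Gaussian $P=N(\mu,\Sigma)$, which we
identify with its moments $(\mu,\Sigma+\mu\mu^\top)$.  In these
coordinates the mean $P(q)$ of a quadratic polynomial $q$ is affine in
$P$, and the set
\[
 \mathcal P=\bigl\{P:\ |\mu|^2+\tr\Sigma\leq1,\quad
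 \Sigma\succeq I/(dT)\bigr\}
\]
is convex and compact.  The function $-\log\det\Sigma$ is convex, since
$\det\Sigma$ is the determinant of the second moment matrix of $(x,1)$.
Its Bregman divergence is $B(P,P')=2\,\mathrm{KL}(P\,\|\,P')$.

With $C_0$ a large absolute constant, set
\begin{gather*}
 L=C_0\sqrt{\log T},\qquad N=\Lambda k^{3/4}L,\qquad
 p=\min\{1/2,\ N/\sqrt d\},\qquad \Gamma=Nd^{3/2}+N^2d,\\
 a^2=\frac1{40\Lambda kL^2},\qquad
 \rho^2=\frac{p\,a^2}{2\Lambda\sqrt k},\qquad
 \eta=\frac1{16L^3}\sqrt{\frac d{\Gamma T}} .
\end{gather*}
Start from $P_1=N(0,I/d)$, and at time $t$ proceed as follows.
\begin{enumerate}
\item Draw $\xi_t\sim N(0,I)$.  Independently, let the amplitude
 $\alpha_t$ be $a$ with probability $p$ and $\rho$ otherwise.  Query
 \[
  x_t=\mu_t+\alpha_t\Sigma_t^{1/2}\xi_t .
 \]
\item In the coordinates $\tilde x=\Sigma_t^{-1/2}(x-\mu_t)$, form
 $q_t(x)=\ip{b_t}{\tilde x}+\tilde x^\top H_t\tilde x$, where
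 \[
  b_t=y_t\xi_t/\alpha_t,\qquad
  H_t=4y_t(\xi_t\xi_t^\top-I)\,\mathbf 1\{\alpha_t=a\}.
 \]
\item Let $P_{t+1}=\argmin_{P\in\mathcal P}\ \eta P(q_t)+B(P,P_t)$.
\end{enumerate}
There is one safeguard.  If $|\Sigma_t^{1/2}\xi_t|>L$ or
$|\xi_t|>L\sqrt d$, query $\mu_t$ instead.  In that case, and also if
$|y_t|>2L$, \emph{discard} the round by setting $b_t=0$ and $H_t=0$.
Each update is an explicit convex programme in $O(d^2)$ variables.

Gaussian estimates of a gradient and a damped Hessian are used by
\citet{LG23} and \citet{B26}.  The update belongs to the family of barrier
and exponential weights methods of \citet{AHR08}, \citet{HEK18} and
\citet{ZL22}.  The improvement here comes from the two amplitudes, which
\eq{regular} ties together.

\begin{theorem}[Two-Amplitude Algorithm]\label{thm:alg}
On every $(\Lambda,k,\zeta)$-regular cost the algorithm achieves
\begin{equation}\label{eq:upper}
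 E[R_T]\leq C\bigl(\Lambda^{1/2}k^{3/8}d^{5/4}+\Lambda k^{3/4}d\bigr)
 \sqrt T\log^3T+\frac{C\zeta T}{d^{1/2}k^{1/4}} .
\end{equation}
The same bound holds for $E\sum_t(f_t(x_t)-f_t(x^*))$, for any fixed
sequence $f_1,\ldots,f_T$ of such costs and any fixed $x^*$ with
$|x^*|\leq1$.
\end{theorem}

\textbf{Proof:} The regret is at most $2T$, so we may assume that
$d^2,k,\Lambda,\zeta\leq T$.  Note that $aL\leq1/6$ and $\rho\leq a/2$.
Condition on the past at time $t$ and drop the index from
$f_t,\mu_t,\Sigma_t,\xi_t$.  We first show that for every $\theta$ with
$|\theta|\leq1$,
\begin{equation}\label{eq:key}
 Ef(x_t)-f(\theta)\leq E\bigl[P_t(q_t)-q_t(\theta)\bigr]
 +41pa^2\zeta+C/T .
\end{equation}

\emph{Tails.}  On $|x|\leq7/4$, convexity gives $|\nabla f|\leq8$, and
\eq{regular} with $|y-x|=1/4$ gives $\|\nabla^2f\|\leq C\Lambda k+\zeta$.
Multiply $f$ by a fixed smooth radial cutoff, equal to $1$ on
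$|x|\leq3/2$ and to $0$ on $|x|\geq7/4$.  This changes no measurement,
since all queries have $|x_t|\leq7/6$.  It lets us take Gaussian
expectations over all of $\mathbb R^d$.

Put $Z=\Sigma^{1/2}\xi$.  As $\tr\Sigma\leq1$, we have
$Ee^{|Z|^2/4}\leq\sqrt2$, and likewise for $\xi/\sqrt d$.  A round is thus
discarded with probability at most $Ce^{-L^2/4}$.  Because
$\Sigma\succeq I/(dT)$, every random variable in the proof of \eq{key},
with its coefficient included, has second moment at most $(LT)^C$.  By
Cauchy--Schwarz, for large $C_0$ the discarded event contributes at most
$1/T$ to each expectation.  We may therefore ignore the safeguard, and
take expectations of inequalities that hold whenever $|Z|\leq L$.  The
resulting errors make up the term $C/T$ in \eq{key}, and we omit them
until that equation is proved.

\emph{The mean estimate.}  For an amplitude $\alpha$ put
\[
 X_\alpha=\mu+\alpha Z,\qquad\bar g_\alpha=E\nabla f(X_\alpha),\qquad
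 \bar H_\alpha=E\nabla^2f(X_\alpha),\qquad
 \kappa_\alpha=\tr(\bar H_\alpha\Sigma)\geq0,
\]
and let $v=\theta-\mu$.  Gaussian integration by parts gives
$E\ip{\nabla f(X_\alpha)}{Z}=\alpha\kappa_\alpha$ and
\begin{equation}\label{eq:mean}
 E\bigl[P_t(q_t)-q_t(\theta)\bigr]
 =-(1-p)\ip{\bar g_\rho}v-p\ip{\bar g_a}v
 +4pa^2\bigl(\kappa_a-v^\top\bar H_av\bigr).
\end{equation}
From the definition of $D$,
\begin{equation}\label{eq:linear}
 -\ip{\bar g_\alpha}v=Ef(X_\alpha)-f(\theta)+ED(\theta,X_\alpha)
 -\alpha^2\kappa_\alpha .
\end{equation}

\emph{Curvature in the direction of $\theta$.}  Write
$v=(\theta-X_a)-(\mu-X_a)$ and apply \eq{regular} at $x=X_a$ to each part.
When $|Z|\leq L$ this gives
\[
 v^\top\nabla^2f(X_a)\,v\leq
 10\Lambda k\bigl(D(\theta,X_a)+D(\mu,X_a)\bigr)+10\zeta .
\]
By convexity $D(\mu,X_a)\leq\ip{\nabla f(X_a)-\nabla f(\mu)}{aZ}$, and the
right side has mean $a^2\kappa_a$.  Since $40\Lambda ka^2\leq1$,
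\begin{equation}\label{eq:own}
 4a^2\,v^\top\bar H_av\leq ED(\theta,X_a)+a^2\kappa_a+40a^2\zeta .
\end{equation}

\emph{Curvature at the two amplitudes.}  Let $F(\alpha)=f(X_\alpha)$, so
that $E[F'(\alpha)-F'(0)]=\alpha\kappa_\alpha$.  Suppose $|Z|\leq L$ and
$0\leq\alpha\leq\rho$.  Convexity gives
$D(X_a,X_\alpha)\leq(a-\alpha)(F'(a)-F'(0))$.  Apply \eq{regular} with
$x=X_\alpha$ and $y=X_a$.  As $a-\alpha\geq a/2$ and $1+kaL\leq2\sqrt k$,
\[
 F''(\alpha)\leq\frac{4\Lambda\sqrt k}{a}\bigl(F'(a)-F'(0)\bigr)
 +\zeta|Z|^2 .
\]
Averaging over $\alpha\in[0,\rho]$ and taking expectations gives
$\kappa_\rho\leq4\Lambda\sqrt k\,\kappa_a+\zeta$.  By the choice of $\rho$,
\begin{equation}\label{eq:two}
 \rho^2\kappa_\rho\leq2pa^2\kappa_a+pa^2\zeta .
\end{equation}

Now substitute Eqs.~\ref{eq:linear}, \ref{eq:own} and \ref{eq:two} into
\eq{mean}.  The terms in $ED(\theta,X_a)$ cancel, and
$ED(\theta,X_\rho)\geq0$ may be dropped.  The coefficient of
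$pa^2\kappa_a$ is $4-1-1-2=0$.  What remains is \eq{key}.

\emph{Summation.}  The safeguard and $T\geq d^2$ ensure that
$\eta\|H_t\|\leq8\eta dL^3\leq1/2$.  If $P$ has mean $\mu'$ and covariance
$\Sigma'$ in the coordinates $\tilde x$, then
\begin{align*}
 \eta\bigl(P_t(q_t)-P(q_t)\bigr)-B(P,P_t)
 ={}&-\eta\ip{b_t}{\mu'}-\mu'^\top(I+\eta H_t)\mu'\\
 &+\tr\bigl((I+\eta H_t)(I-\Sigma')\bigr)+\log\det\Sigma' .
\end{align*}
The first line on the right is at most $\eta^2|b_t|^2$.  The second is
largest at $\Sigma'=(I+\eta H_t)^{-1}$, where it equals
$\eta\tr H_t-\log\det(I+\eta H_t)\leq\eta^2|H_t|^2$.  For any
$P^*\in\mathcal P$, the optimality condition for $P_{t+1}$ reads
\[
 \eta\bigl(P_{t+1}(q_t)-P^*(q_t)\bigr)\leq
 B(P^*,P_t)-B(P^*,P_{t+1})-B(P_{t+1},P_t).
\]
Adding the previous bound at $P=P_{t+1}$ and summing over $t$,
\begin{equation}\label{eq:mirror}
 \sum_t\bigl(P_t(q_t)-P^*(q_t)\bigr)\leq\frac{B(P^*,P_1)}\eta
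 +\eta\sum_t\bigl(|b_t|^2+|H_t|^2\bigr).
\end{equation}

Let $\theta$ equal $x^*$ with probability $1-1/T$, and otherwise be
uniform on the unit sphere.  Let $P^*$ have the moments of $\theta$.  Then
$P^*\in\mathcal P$ and $B(P^*,P_1)\leq d\log T$.  Comparing with $\theta$
instead of $x^*$ changes the expected regret by at most $2$.  Since
$1/\rho^2=80N^2/p$,
\[
 E\bigl[|b_t|^2+|H_t|^2\bigr]\leq\frac{2d}{\rho^2}+32p(d^2+d)\leq C\Gamma .
\]
Average \eq{key} over $\theta$, sum over $t$, and apply \eq{mirror}.  The
expected regret is at most
\[
 \frac{d\log T}\eta+C\eta\Gamma T+41pa^2\zeta T+C .
\]
Inserting $\eta$, and using $pa^2\leq d^{-1/2}k^{-1/4}$, gives
\eq{upper}. \hfill$\square$

\medskip
\textbf{Note:} The algorithm never fits $f$.  It stores $O(d^2)$ numbers,
even though the class of costs is infinite dimensional.

\begin{theorem}[Smoothness Threshold]\label{thm:main}
Let $d\geq8$ and $\tau=T/d^{7/2}\geq1$.
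\begin{enumerate}
\item[(a)] \emph{Polynomials.}  The minimax regret over polynomial costs of
 degree at most $n$, where $n\geq2$, lies between $c\,d^{5/4}\sqrt T$ and
 $C(n\,d^{5/4}+n^2d)\sqrt T\log^3T$.
\item[(b)] \emph{Analytic and Gevrey costs.}  If $M_j=A^j(j!)^\gamma$ with
 $\gamma\geq1$ and $1\leq A\leq d^{1/3}$, then
 \[
  c\,A^{1/4}\leq\frac{R^*_T(M)}{d^{5/4}\sqrt T}
  \leq C_\gamma A^{3/8}(\log T)^{C_\gamma}.
 \]
\item[(c)] \emph{Finite smoothness.}  If $s\geq3$ is the last index with
 $M_s<\infty$, and $T\leq d^{(2s+8)/3}$, then
 \[
  c_s\,\tau^{2/(16s-20)}\leq\frac{R^*_T(M)}{d^{5/4}\sqrt T}
  \leq C_sM_s\,\tau^{3/(16s-22)}\log^3T .
 \]
\item[(d)] \emph{Dichotomy.}  Fix $M$, and let $T=\lceil d^q\rceil$ with
 $d\to\infty$.  If infinitely many $M_j$ are finite, then
 $R^*_T(M)=d^{5/4+o(1)}\sqrt T$ for every $q\geq7/2$.  Otherwise
 $R^*_T(M)\geq c_M\,d^{4/3}\sqrt T$ for every sufficiently large $q$.
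\end{enumerate}
The upper bounds in (a) and (b) hold for all $T\geq2$.
\end{theorem}

\textbf{Proof:} All the lower bounds follow from Corollary~\ref{cor:lower}.
The minimum in its part (c) equals $d^{1/12}$ once $T\geq d^{(2s+8)/3}$.
For the upper bounds we combine Lemma~\ref{lem:regular} with
Theorem~\ref{thm:alg}.

For (a), take $s=n+1$ and $k=1$.  The $s$th derivative vanishes, so
$\zeta=0$.

For (b), take $s=\lceil\log T\rceil+3$ and $k=3As^\gamma$.  Then
$M_sk^{-s}\leq3^{-s}\leq1/T$, so $\zeta T\leq16s^2k^2$.  As
$A\leq d^{1/3}$, the first term of \eq{upper} dominates up to logarithms.

For (c), take $k=\tau^{4/(8s-11)}$.  In the stated range $k\leq d^{2/3}$,
so $k^{3/4}d\leq k^{3/8}d^{5/4}$.  The last term of \eq{upper} is at most
$C_sM_s$ times
\[
 Td^{-1/2}k^{7/4-s}=d^{5/4}\sqrt T\,\tau^{1/2}k^{7/4-s}
 =k^{3/8}d^{5/4}\sqrt T .
\]

This last argument uses only that $M_s$ is finite.  For (d), fix $q$ and
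apply it with arbitrarily large $s$.  The excess exponent
$3(q-7/2)/(16s-22)$ tends to zero. \hfill$\square$

\begin{corollary}[Bound on Instantaneous Regret]
For each class in Theorem~\ref{thm:main}(a) or (b) there is a procedure,
not told the horizon, with
\[
 E[f(x_t)-f(x^*)]\leq C'd^{5/4}\,t^{-1/2}(\log 2t)^{C'}
 \qquad\text{for every }t\geq2,
\]
where $C'$ depends only on $n$, or on $A$ and $\gamma$.  This is optimal
up to the constant and the logarithmic factor.
\end{corollary}

\textbf{Proof:} Divide time into epochs of length $2T$, for
$T=2,4,8,\ldots$.  In each, run the algorithm with horizon $T$ after an
independent delay uniform on $\{0,\ldots,T-1\}$.  At the other times
repeat a uniformly chosen query from the previous epoch's run, or query
the origin in the first epoch.  Let $\bar R(T)$ be the regret bound for
one run.  A given time coincides with any given step of the run with
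probability at most $1/T$, and every step has nonnegative regret.  After
the first epoch the expected regret at that time is therefore at most
$\bar R(T)/T+2\bar R(T/2)/T$, and $T$ is within a constant factor of $t$.
A better rate would, on summation, contradict
Corollary~\ref{cor:lower}(a). \hfill$\square$

\section{Discussion}

The robustness asserted by \citet{P05} thus survives in high dimension,
but it has a boundary.  The quadratic model predicts the right exponent
for analytic costs, including those with degenerate optima.  A finite
number of bounded derivatives only postpones its failure.  By
Theorem~\ref{thm:main}(c), with $s$ derivatives the excess over the
quadratic rate grows as $(T/d^{7/2})^{\Theta(1/s)}$, up to logarithms.  By
$T=d^{(2s+8)/3}$ the lower bound has reached the one known for creased
costs.  For $s=2$, Corollary~\ref{cor:lower}(c) gives $(dT)^{2/3}$ on
$d^{7/2}\leq T\leq d^4$, so the bound of \citet{ST11} is tight there up to
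logarithms.

Some questions are left open.  The dependence on the inverse length scale
$A$ is determined only to lie between $A^{1/4}$ and $A^{3/8}$, and there
is a corresponding gap at finite smoothness.  We have not tried to
minimise the logarithms.  The algorithm is told the smoothness parameters.
It also uses the margin between the optimum and the boundary of the ball,
and we make no claim for optima on the boundary of a general convex set.

For practice, the analysis suggests a division of labour.  Frequent small
perturbations find the way downhill, while occasional large ones find out
which combinations of settings are cheap to perturb.  On a sufficiently
smooth cost this pair of experiments is, up to logarithms, as good as any
scheme can be.

\renewcommand{\bibsection}{\subsection*{References}}
\end{document}
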